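\documentclass[a4paper, reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\B}{\mathcal B}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Sharp rates for holomorphic neural networks]{Quantitative neural network approximation over $\C$:\\ {\small Sharp rates for holomorphic activation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68T07, 41A25, 41A46, 32E30, 32U20}
\keywords{Holomorphic neural network, optimal approximation rate, Kolmogorov width, relative capacity, Mergelyan's theorem}

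\begin{abstract}
We determine how fast neural networks with holomorphic activation approximate holomorphic functions, with no restriction on depth, connectivity or the magnitude of the weights. Let $D\Subset\Omega\subset\C^d$ be domains satisfying standard regularity and convexity conditions. For polynomial, exponential, sine, tanh or sigmoid activation, networks with $W$ parameters approximate the unit ball of $H^\infty(\Omega)$ on $D$ with optimal error $\exp(-(\gamma+o(1))W^{1/d})$, where $\gamma=2\pi(d!/\capa(\overline D,\Omega))^{1/d}$. For holomorphic functions of smoothness $r$, the optimal error has exact order $(W\log W)^{-r/d}$ on the polydisc, and it is $W^{-r/s+o(1)}$ on a quasidisc whose boundary has Minkowski dimension $s$. Polynomials and shallow exponential networks can be far slower. Finally, for $d\geq2$ the best rate on the unit ball of $H^\infty(\Omega)$ over all holomorphic activations is $\exp(-\Theta(W^{1/(d-1)}))$.
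\end{abstract}

\maketitle

\section{Introduction}

When the solution of a problem is known to be holomorphic, it is natural to compute it with a neural network which is holomorphic by design. Recent applications include boundary value problems \cite{BEA}, minimal surfaces \cite{SC} and Laplace transforms of stationary distributions \cite{Wang}. Park and Wojtowytsch \cite{PW} showed that deep networks with a non-affine entire activation approximate the same functions as polynomials do. As they point out, this gives no rate of approximation, and no reason to prefer networks to polynomials. Here we find the optimal rates, and with them the size of the advantage.

Let $\sigma$ be holomorphic and not affine on a connected open set $O\subseteq\C$. Denote the coordinates of $z\in\C^d$ by $y_{1-d},\dots,y_0$. A \emph{network} with $n$ neurons is a function
\begin{equation}\label{eq net}
g(z)=b+\sum_{i\leq n}a_iy_i,\qquad y_j=\sigma\Big(b_j+\sum_{i<j}w_{ji}y_i\Big),\quad 1\leq j\leq n,
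\end{equation}
with complex parameters. Its \emph{size} is the number of non-zero weights $a_i,w_{ji}$ plus the number $n+1$ of biases. Any depth and any skip connections are allowed. Given a bounded domain $D\subset\C^d$ (domains are open and connected), we admit all networks for which the arguments of $\sigma$ lie in $O$ for $z\in D$. With $\|f\|_D=\sup_D|f|$, we set
\[
E_W(f)=\inf\big\{\|f-g\|_D: g\text{ has size at most }W\big\},\qquad E_W(\mathcal F)=\sup_{f\in\mathcal F}E_W(f).
\]
The architecture and the weights may depend on $f$ in any way.

Most activations of interest solve a differential equation. We say that $\sigma$ has \emph{type} $k$ if it is the first component of a holomorphic map $v$ on $O$ which solves a polynomial system $v'=Q(v)$ and takes values in an irreducible algebraic variety of dimension $k$.
\begin{enumerate}
\item Polynomials, rational functions, $\exp$, $\sin$, $\cos$, $\sinh$, $\cosh$, $\tanh$ and the logistic sigmoid have type $1$. For instance, $(\sin,\cos)$ takes values in a conic.
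\item The Gaussian, SiLU and softplus have type $2$, and GELU has type $3$.
\end{enumerate}

We first consider targets which extend to a larger domain $\Omega$. Call $\Omega$ \emph{admissible} if $\Omega=\{\rho<0\}$ for a continuous plurisubharmonic exhaustion function $\rho$ on $\C^d$. Examples are bounded convex domains and smooth Jordan domains in $\C$. Admissible domains are Runge, i.e.\ their holomorphic functions are locally uniform limits of polynomials. The relative capacity \cite{BT} of a compact set $K\subset\Omega$ is
\[
\capa(K,\Omega)=\sup\Big\{\int_K(dd^cv)^d: v\text{ plurisubharmonic in }\Omega,\ -1\leq v\leq0\Big\},\qquad dd^c=2i\partial\bar\partial.
\]
We write
\[
\gamma_K=2\pi\Big(\frac{d!}{\capa(K,\Omega)}\Big)^{1/d},\qquad \B=\{f\text{ holomorphic in }\Omega:\|f\|_\Omega\leq1\}.
\]

\begin{theorem}\label{theorem 1}
Let $\Omega\subset\C^d$ be admissible, let $D\Subset\Omega$ be a domain with Lipschitz boundary, and let $\gamma=\gamma_{\overline D}$.
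\begin{enumerate}
\item For every non-affine holomorphic $\sigma$, we have $E_W(\B)\leq\exp\big(-(\gamma-o(1))W^{1/d}\big)$.
\item If $\sigma$ has type $k$, there is a single $f\in\B$ with $E_W(f)\geq\exp\big(-(\gamma+o(1))(kW)^{1/d}\big)$.
\end{enumerate}
In particular, for every activation of type $1$,
\begin{equation}\label{eq main}
\lim_{W\to\infty}\frac{-\log E_W(\B)}{W^{1/d}}=2\pi\Big(\frac{d!}{\capa(\overline D,\Omega)}\Big)^{1/d}.
\end{equation}
\end{theorem}

If $d=1$ and $\Omega\setminus\overline D$ is conformally equivalent to $\{1<|z|<R\}$, then \eqref{eq main} says that $E_W(\B)^{1/W}\to1/R$. The constant is known from linear approximation. Let $d_N(K)$ be the Kolmogorov width of $\B$ in $C^0(K)$, i.e.\ the least worst-case error of approximation from a subspace of dimension $N$. The following solution of a problem of Kolmogorov is due to Zakharyuta and Nivoche \cite{Niv}. We use the version of Bandtlow and Nivoche \cite{BN}, which holds for all strictly hyperconvex domains.

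\begin{theorem*}[Width asymptotics]
If $\Omega$ is admissible and $K\subset\Omega$ is compact and not pluripolar, then $-N^{-1/d}\log d_N(K)\to\gamma_K$.
\end{theorem*}

Thus one weight of a holomorphic network is asymptotically worth exactly one dimension of the best linear space. That space is adapted to both $D$ and $\Omega$, and polynomials can be a poor substitute for it. For U-shaped domains of length $\ell$, deep networks converge at least like $\exp(-cW/\ell)$. Polynomials and shallow exponential or sine networks converge no faster than $\exp(-Ce^{-c\ell}W)$, see Appendix \ref{appendix shallow}.

We next turn to the setting of Mergelyan's theorem, where the target need not extend holomorphically. For an integer $r\geq1$, let $\A^r$ be the set of functions in $C^r(\C^d)$ which are holomorphic in $D$ and whose real partial derivatives of order $0,\dots,r$ are bounded by $1$. Let $W(\eps)$ be the least $W$ with $E_W(\A^r)\leq\eps$. A \emph{quasidisc} is the image of the unit disc $\D$ under a quasiconformal map of $\C$. Examples are Jordan domains with Lipschitz boundary and the Koch snowflake.

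\begin{theorem}\label{theorem 2}
Let $\sigma$ be non-affine and of any finite type. The following hold for small $\eps$, with constants independent of $\eps$.
\begin{enumerate}
\item If $D=\D^d$, then $W(\eps)\asymp\eps^{-d/r}/\log(1/\eps)$. Equivalently,
\[
E_W(\A^r)\asymp(W\log W)^{-r/d}.
\]
\item If $D\subset\C$ is a quasidisc and $N_\partial(\delta)$ is the number of discs of radius $\delta$ needed to cover $\partial D$, then
\[
c\,\frac{N_\partial(\eps^{1/r})}{\log(1/\eps)}\leq W(\eps)\leq C\,N_\partial(\eps^{1/r}).
\]
In particular, $E_W(\A^r)=W^{-r/s+o(1)}$ if $\partial D$ has Minkowski dimension $s$.
\end{enumerate}
The upper bounds hold for every non-affine holomorphic $\sigma$.
\end{theorem}

Deep networks therefore achieve the rate $W^{-r}$ on every Lipschitz Jordan domain. For polynomials and shallow exponential networks, one re-entrant corner can make the exponent arbitrarily small (Example \ref{example corner}).

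The situation over $\R$ is very different. There, deep networks nearly double the exponent $r/d$ by extracting many bits from each weight, and combining ReLU with a periodic activation beats every power of $W$ \cite{YZ}. For real tanh networks with unrestricted weights, the VC dimension bound of \cite{KM} only excludes exponents above $4r/d$. Theorem \ref{theorem 2} shows that on the polydisc, all such devices together gain exactly one logarithm.

Over $\R$, there is even an analytic activation for which networks of a fixed size are dense in $C^0([0,1]^d)$ \cite{MP}. Our third result identifies what the best activation can do over $\C$.

\begin{theorem}\label{theorem 3}
Let $d\geq2$ and let $D,\Omega$ be as in Theorem \ref{theorem 1}. There are $c,C>0$, depending only on $D$ and $\Omega$, such that the following hold.
\begin{enumerate}
\item For $W\geq2$ we have $E_W(\B)\geq\exp(-CW^{1/(d-1)})$, even if every neuron has its own holomorphic activation which is chosen depending on the target.
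\item There is an entire $\sigma$ for which networks with one hidden layer achieve the error $C\exp(-cW^{1/(d-1)})$ on $\B$.
\item Let $d\geq3$ and $1/2<\theta<1-1/d$. If only networks with at most $W^\theta$ neurons are admitted, then \eqref{eq main} holds for every non-affine holomorphic $\sigma$.
\end{enumerate}
\end{theorem}

The condition $d\geq2$ is necessary. By a theorem of Birkhoff \cite{Bir}, there is an entire function whose translates are dense among all entire functions. With this activation, one neuron approximates every polynomial of one variable.

Rates for analytic targets on real domains have been studied by many authors, e.g.\ in \cite{Mha,DLM,OSZ,LSW}. Rates for complex networks are obtained in \cite{GV}, under a hypothesis which excludes holomorphic activations. We are not aware of earlier sharp rates for deep holomorphic networks on complex domains.

Our proofs draw on several older ideas. Lower bounds through algebraic parametrizations go back to Vitushkin \cite{Vit}, and counting Taylor coefficients of superpositions to Hilbert and Ostrowski \cite{Ost}. Treating constant terms as new parameters is a device from algebraic complexity theory, due to Strassen, Schnorr, Heintz and Sieveking \cite[Chapter 9]{BCS}. The upper bounds use special analytic polyhedra as in \cite{Bis,Niv,BN}, the evaluation schemes of Paterson and Stockmeyer \cite{PS} and Savage \cite{Sav}, and pseudoanalytic extension \cite{Dyn}. Real networks are compared with rational functions in \cite{Tel}. The observation behind all our lower bounds is that a jet of moderate order at a single point controls a bounded holomorphic network. This jet is algebraic in suitable parameters, and its degree grows only linearly with the depth.

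\section{Proof of Theorem \ref{theorem 1}: Targets with a holomorphic extension}\label{section 1}

\subsection{A primer on circuits, jets and capacity}

An \emph{arithmetic circuit} computes a polynomial through a sequence of gates. Each gate forms either the product of two earlier values or an affine combination of earlier values. The first lemma is the difference quotient argument of \cite{Mha,PW}, arranged so that each coefficient costs only one weight.

\begin{lemma}\label{lemma circuit}
Consider an arithmetic circuit with $M$ gates whose affine gates have $L$ inputs in total. Its output is a locally uniform limit of networks with at most $5M$ neurons and size at most $L+17M+2$.
\end{lemma}

\begin{proof}
Choose $a\in O$ with $\sigma'(a)\sigma''(a)\neq0$. As $h\to0$, we have locally uniformly
\begin{gather*}
\frac{\sigma(a+hx)-\sigma(a)}{h\,\sigma'(a)}\to x,\\
\frac{\sigma(a+hx+hy)+\sigma(a-hx-hy)-\sigma(a+hx-hy)-\sigma(a-hx+hy)}{4h^2\sigma''(a)}\to xy.
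\end{gather*}
Replace every product by the second expression, and pass the result of every gate through the first. The value of each gate is then an affine function of a single neuron, and this affine function can be absorbed into later weights and biases. An affine gate costs one weight per input and one bias. A product costs $17$ parameters, and the output costs two. Now let $h\to0$.
\end{proof}

The \emph{$J$-jet} of a function at $z_0$ is the vector of its Taylor coefficients of order at most $J$. The next lemma is the source of all our lower bounds.

\begin{lemma}\label{lemma jets}
Let $W,J\geq2$, let $z_0\in D$, and let $\Lambda$ be a linear map from $J$-jets at $z_0$ to $\C^N$. Consider the networks of size at most $W$ in one of two settings.
\begin{enumerate}
\item[(a)] The activation is fixed and has type $k$. Set $p=kW$.
\item[(b)] There are at most $n$ neurons, with arbitrary holomorphic activations. Set $p=W+nJ$.
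\end{enumerate}
Let $N\geq p$ and $0<t\leq R$, and let $\xi$ be uniformly distributed in a polydisc of radius $R$ in $\C^N$ with any centre. Then
\[
\mathbb P\big(|\Lambda g-\xi|_\infty\leq t\text{ for some network }g\big)\leq(WJ)^{Cp}\,C^N\,(t/R)^{2(N-p)}.
\]
The constant $C$ depends only on $d$ and, in case (a), on $\sigma$.
\end{lemma}

\begin{proof}
{\bf Step 1.} We show that all vectors $\Lambda g$ lie in a union of irreducible varieties of dimension at most $p$ whose degrees add up to at most $(WJ)^{Cp}$. There are at most $W^{CW}$ choices for the number of neurons and the positions of the non-zero weights, so we may fix one.

Let $t_j$ be the argument of the $j$-th neuron at $z_0$, and let $\tilde y_j=y_j-y_j(z_0)$. Near $z_0$,
\begin{equation}\label{eq recursion}
\tilde y_j=\sum_{i\geq1}s_{ji}\Big(\sum_{l<j}w_{jl}\tilde y_l\Big)^i,\qquad s_{ji}=\frac{\sigma^{(i)}(t_j)}{i!},\qquad g=g(z_0)+\sum_la_l\tilde y_l.
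\end{equation}
In case (a), let $X$ be the variety containing $v(O)$, and let $\kappa=\max\{1,\deg Q\}$. By the differential equation, $s_{ji}$ is a fixed polynomial of degree at most $\kappa i$ in $v(t_j)$. As parameters we take the non-zero weights, the value $g(z_0)$ and the points $v(t_j)\in X$. In case (b), we take the $s_{ji}$ with $i\leq J$ in place of the points $v(t_j)$, and set $\kappa=1$. We disregard all relations between these parameters. They then range over an irreducible variety $Y$ with $\dim Y\leq p$ and $\deg Y\leq C^W$.

We claim that for $1\leq\nu\leq J$, a Taylor coefficient of order $\nu$ of $\tilde y_j$ is a polynomial of degree at most $(\kappa+1)j\nu$ in the parameters. The coefficients of the inputs are constants. Since the $\tilde y_l$ have no constant term, each contribution to \eqref{eq recursion} has $i\leq\nu$. It is a product of $s_{ji}$, of $i$ weights, and of $i$ earlier coefficients whose orders add up to $\nu$. By induction, its degree is at most $(\kappa+1)i+(\kappa+1)(j-1)\nu$. This proves the claim.

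Hence $\Lambda g$ lies in the image of $Y$ under a polynomial map of degree at most $CWJ$. The Zariski closure of the image has dimension at most $p$. Its degree is at most $(CWJ)^p\deg Y$, by B\'ezout's inequality \cite[Chapter 8]{BCS} applied to the preimage of a generic affine subspace of complementary dimension.

{\bf Step 2.} Let $Z\subset\C^N$ be irreducible of dimension $s\leq p$. The $2s$-dimensional volume of $Z$ in a Euclidean ball of radius $\varrho$ is at most $\deg Z\cdot\pi^s\varrho^{2s}/s!$. By Lelong's inequality, it is at least $\pi^s\varrho^{2s}/s!$ if the centre lies on $Z$, see \cite{Chi}.

Put $R'=R\sqrt N$ and $t'=t\sqrt N$. Take a maximal $2t'$-separated subset of $Z$ within distance $2R'$ of the centre of the polydisc. By the two volume bounds, it has at most $\deg Z\cdot(3R/t)^{2p}$ points. The balls of radius $3t'$ about them cover all points of the polydisc within $|\cdot|_\infty$-distance $t$ of $Z$. The polydisc fills the fraction $N!/N^N\geq e^{-N}$ of a ball of radius $R'$. So $\xi$ is within distance $t$ of $Z$ with probability at most
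\[
e^N\deg Z\cdot(3R/t)^{2p}\,(3t/R)^{2N}\leq(81e)^N\deg Z\cdot(t/R)^{2(N-p)}.
\]
Summing over the varieties of Step 1 proves the lemma.
\end{proof}

We recall some facts from pluripotential theory \cite{BT}, \cite[Chapter 4]{Kli}. Let $u$ be the upper envelope of all plurisubharmonic $v\leq0$ in $\Omega$ with $v\leq-1$ on $D$. Every point of $\partial D$ is the endpoint of a segment in $D$, and a segment is not thin at its endpoints. Hence $u=-1$ on $\overline D$, and $u$ is the relative extremal function of both $D$ and $\overline D$. It is continuous and plurisubharmonic, it tends to $0$ at $\partial\Omega$, and
\begin{equation}\label{eq capacity}
\capa(\overline D,\Omega)=\int_\Omega(dd^cu)^d=\sup_{K\subset D\text{ compact}}\capa(K,\Omega).
\end{equation}

\begin{lemma}\label{lemma polyhedron}
For every $\eps>0$ there are a polynomial map $G:\C^d\to\C^d$, an open set $P$ with $\overline D\subset P\Subset\Omega$, and numbers $m,q>0$ with the following properties. The set $P$ is a union of components of $G^{-1}(\D^d)$, the map $G:P\to\D^d$ is proper of degree $m$, and
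\[
|G|_\infty\leq e^{-q}\text{ on }\overline D,\qquad(2\pi)^dm\leq(1+\eps)\capa(\overline D,\Omega)\,q^d.
\]
\end{lemma}

Results of this kind are central to \cite{Niv,BN}. We give a short probabilistic proof in Appendix \ref{appendix polyhedron}.

\subsection{Approximation at the rate of the widths}

\begin{proof}[Proof of Theorem \ref{theorem 1}]
{\bf Step 1.} In this step, we expand the target in powers of the map $G$ from Lemma \ref{lemma polyhedron}. A proper holomorphic map between open subsets of $\C^d$ is finite and flat. The direct image under $G$ of the sheaf of holomorphic functions on $P$ is therefore locally free of rank $m$. It is free, since holomorphic vector bundles over a polydisc are trivial. Thus there are holomorphic functions $e_1,\dots,e_m$ on $P$ such that, for each $\varrho\leq1$, every holomorphic $f$ on $P_\varrho=P\cap G^{-1}(\varrho\D^d)$ has a unique representation
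\[
f=\sum_{l=1}^me_l\cdot(h_l\circ G),\qquad h_l\text{ holomorphic in }\varrho\D^d.
\]
By the open mapping theorem, the $h_l$ depend continuously on $f$ with respect to locally uniform convergence.

Let $\eps<1$ and fix $e^{-\eps q}<\varrho_1<\varrho_2<1$. Extend $e_l$ by zero to the other components of $G^{-1}(\D^d)$. By the Oka--Weil theorem, $e_l$ is a uniform limit of polynomials on $P_{\varrho_2}$. The matrix which expresses close approximants in terms of the $e_l$ is near the identity on $\varrho_1\D^d$. Over this smaller polydisc, we may therefore take the $e_l$ to be polynomials. Cauchy's estimates then give
\[
f=\sum_{l,\alpha}c_{l\alpha}\,e_l\,G^\alpha\quad\text{on }\overline D,\qquad|c_{l\alpha}|\leq Ce^{\eps q|\alpha|},
\]
uniformly for $f\in\B$. The partial sum $f_n$ over $|\alpha|\leq n$ satisfies
\begin{equation}\label{eq truncation}
\|f-f_n\|_D\leq Cn^de^{-(1-\eps)qn}.
\end{equation}

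{\bf Step 2.} We evaluate $f_n$ with asymptotically one weight per coefficient. Let $b=\lceil\sqrt n\rceil$ and write $\alpha=b\beta+\mu$ with $0\leq\mu_i<b$. Then
\[
f_n=\sum_\beta G^{b\beta}\sum_{l,\,\mu\,:\,|b\beta+\mu|\leq n}c_{l,b\beta+\mu}\,e_lG^\mu.
\]
The polynomials $G$ and $e_l$ do not depend on $n$, so all $e_lG^\mu$ and $G^{b\beta}$ can be computed with $O(n^{d/2})$ operations. Each inner sum is one affine gate. By Lemma \ref{lemma circuit}, $f_n$ is a limit of networks with $O(n^{d/2})$ neurons and size
\[
m\binom{n+d}d+O(n^{d/2})=(1+o(1))\,\frac{mn^d}{d!}.
\]
Take the largest $n$ for which this is at most $W$. By \eqref{eq truncation} and Lemma \ref{lemma polyhedron},
\[
\liminf_{W\to\infty}\frac{-\log E_W(\B)}{W^{1/d}}\geq(1-\eps)\,q\,\Big(\frac{d!}m\Big)^{1/d}\geq\frac{1-\eps}{(1+\eps)^{1/d}}\,\gamma.
\]
Since $\eps$ is arbitrary, the first claim follows.

{\bf Step 3.} For the second claim, fix $z_0\in D$ and a compact set $K\subset D$ with non-empty interior. We show that there are points $z_1,\dots,z_N\in K$ at which all data $\xi\in\C^N$ with
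\[
|\xi|_\infty\leq R:=d_{N-1}(K)/N^2
\]
can be interpolated by a function in $\B$ which depends linearly on $\xi$.

We use a standard extremal argument. Let $\Delta_N>0$ be the maximum of $|\det(f_j(z_i))_{i,j\leq N}|$ over $f_j\in\B$ and $z_i\in K$. Interpolate $f\in\B$ by a maximizing system of order $N-1$. The error at a point of $K$ is a quotient of two determinants, and its modulus is at most $\Delta_N/\Delta_{N-1}$. Hence $d_{N-1}(K)\leq\Delta_N/\Delta_{N-1}$. For a maximizing system of order $N$, Cramer's rule now bounds the entries of the inverse matrix by $1/d_{N-1}(K)$. The interpolant of $\xi$ is therefore $\sum_jc_jf_j$ with $|c_j|\leq1/N$, and it lies in $\B$.

{\bf Step 4.} We show that there is a linear function $\Lambda$ of the $J$-jet at $z_0$ such that
\begin{equation}\label{eq jets and values}
\big|\Lambda g-(g(z_i))_i\big|_\infty\leq C_Ke^{-c_KJ}\|g\|_D
\end{equation}
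for all bounded holomorphic $g$ on $D$. In the Bergman space of $D$, let $h$ be the orthogonal projection of $g$ onto the functions whose $J$-jet vanishes. Then $g-h$ depends only on the $J$-jet of $g$, and we set $\Lambda g=((g-h)(z_i))_i$.

Choose a domain $D'\Subset D$ containing $K$ and $z_0$. As $\|h\|_{L^2}\leq\|g\|_{L^2}$, we have $|h|\leq C\|g\|_D$ on $D'$. By the Schwarz lemma, $|h|\leq C2^{-J}\|g\|_D$ on a fixed ball about $z_0$. Hadamard's three circles theorem, applied along finitely many chains of balls in $D'$, gives \eqref{eq jets and values}. This is where we use that $D$ is open in $\C^d$ and connected.

{\bf Step 5.} Set $p=kW$, $N=p+\lceil W/\log W\rceil$ and $J=W^3$. For fixed $K$, the width asymptotics give $R=\exp(-(\gamma_K+o(1))p^{1/d})$. Let $K=K_W$ exhaust $D$ sufficiently slowly. By \eqref{eq capacity}, we obtain radii
\[
R_W=\exp\big(-(\gamma+o(1))(kW)^{1/d}\big),
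\]
and the right side of \eqref{eq jets and values} is at most $e^{-W^2}\|g\|_D$ for all $W\geq W_0$, where $W_0\geq2$.

Let $F_W\in\B$ be the interpolants from Step 3 of independent random data, uniformly distributed in the polydiscs of radius $R_W$. Define
\[
f=\sum_{W\geq W_0}W^{-2}F_W\in\B,\qquad t_W=W^{-2}R_W\,e^{-(\log W)^3}.
\]
Fix $W$ and condition on all other summands. The vector $\xi$ of values of $f$ at the points belonging to $W$ is then uniformly distributed in a polydisc of radius $W^{-2}R_W$. Suppose that $W$ is large and that $\|f-g\|_D\leq t_W/2$ for a network $g$ of size at most $W$. Then $\|g\|_D\leq2$, and so
\[|\Lambda g-\xi|_\infty\leq t_W/2+2e^{-W^2}\leq t_W.
\]
By Lemma \ref{lemma jets}(a), this has probability at most $\exp(CW\log W-2W(\log W)^2)$. These bounds are summable. By the Borel--Cantelli lemma, almost surely $E_W(f)\geq t_W/2$ for all large $W$.
\end{proof}

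\section{Proof of Theorem \ref{theorem 2}: Targets of finite smoothness}\label{section 2}

\subsection{A primer on quasidiscs}

A quasidisc $U$ has the following standard properties \cite{GH}.
\begin{enumerate}
\item[(Q1)] Every disc of radius $\delta\leq1$ centred on $\partial U$ contains a disc of radius $c\delta$ in $U$, and another one in $\C\setminus\overline U$.
\item[(Q2)] Let $\zeta,\zeta'$ have distance at least $\delta$ from $U$, with $|\zeta-\zeta'|\leq A\delta$. Then there is a chain $\zeta=\zeta_0,\dots,\zeta_L=\zeta'$ with $L\leq C(A)$ and $|\zeta_{i+1}-\zeta_i|\leq\dist(\zeta_i,U)/5$.
\item[(Q3)] The Riemann map $\varphi:\D\to U$ is H\"older continuous with some exponent $\vartheta>0$.
\end{enumerate}
The covering numbers of $\partial U$ satisfy $c/\delta\leq N_\partial(\delta)\leq C/\delta^2$ and $N_\partial(\delta/2)\leq CN_\partial(\delta)$. Since $\partial U$ is connected, every disc of radius $\ell$ centred on it contains a piece of diameter at least $c\ell$, as long as $\ell$ is bounded. Hence also
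\begin{equation}\label{eq covering}
N_\partial(2^j\delta)\leq C2^{-j}N_\partial(\delta)\qquad\text{for bounded }2^j\delta.
\end{equation}

\subsection{Approximation up to the boundary}

By Lemma \ref{lemma circuit}, it suffices for the upper bounds to count additions and multiplications.

\begin{proof}[Proof of Theorem \ref{theorem 2}]
{\bf Step 1.} We prove both lower bounds together, by considering $D=U^d$ for a quasidisc $U$. Take a maximal $A\delta$-separated subset of $\partial U$, where $A$ is a large constant. By (Q1), within distance $\delta$ of its $j$-th point there are $x_j\in U$ and $\zeta_j\notin\overline U$ at distance at least $c\delta$ from $\partial U$. Let
\[
\psi_j(z)=\Big(\frac{x_j-\zeta_j}{z-\zeta_j}\Big)^3,
\]
cut off smoothly inside the disc of radius $c\delta$ about $\zeta_j$. Then $\sum_j|\nabla^i\psi_j|\leq C\delta^{-i}$ on $\C$ for $i\leq r$. Moreover $\psi_l(x_l)=1$ and $\sum_{j\neq l}|\psi_j(x_l)|\leq CA^{-3}\leq1/2$. So the matrix $(\psi_j(x_l))$ has an inverse of norm at most $2$ on $\ell^\infty$.

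Now take tensor products. At the $N\asymp N_\partial(\delta)^d$ grid points $(x_{j_1},\dots,x_{j_d})$, all data bounded by $R=c\delta^r$ can be interpolated by a function in $\A^r$.

By (Q3), we have $1-|\varphi^{-1}(x_j)|\geq c\delta^{1/\vartheta}$. Let $J=\lceil\delta^{-2/\vartheta}\rceil$, and let $\varphi$ act on each coordinate. Define $\Lambda g$ by evaluating the Taylor polynomial of order $J$ of $g\circ\varphi$ at the preimages of the grid points. This is a linear function of the $J$-jet of $g$ at $\varphi(0)$. By Cauchy's estimates, it differs from the values of $g$ by at most
\[
\|g\|_D\sum_{i>J}(i+1)^{d-1}\big(1-c\delta^{1/\vartheta}\big)^i=o(\delta^r)\,\|g\|_D.
\]
Apply Lemma \ref{lemma jets}(a) with $t=\tau R$, where $\tau\leq1$ satisfies $C\tau\leq e^{-2}$. Suppose that $W\leq c_1N/\log(1/\delta)$ with $c_1$ small. Then $N\geq2p$ and $(WJ)^{Cp}\leq e^N$, so the probability in the lemma is at most $e^{-N}$. Thus there is $f\in\A^r$ whose values on the grid are at distance more than $\tau R$ from every $\Lambda g$. For small $\delta$, it follows that $E_W(f)\geq\tau R/2$. Choosing $\delta$ as a large multiple of $\eps^{1/r}$ gives the lower bounds.

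{\bf Step 2.} We prove the upper bound for $D=\D^d$. For $n\geq2$, let $\mathcal Q_n$ be the space of polynomials of degree less than $n$ in each variable, and let $N=n^d$. We claim that for every $h\in\mathcal Q_n$ with $\|h\|_D\leq1$, there is $\tilde h\in\mathcal Q_n$ with $\|h-\tilde h\|_D\leq1/2$ which can be computed with $CN/\log N$ operations.

By Bernstein's inequality, the norm on $\mathcal Q_n$ is at most twice the maximum over a grid of $CN$ points on the torus. We use Spencer's theorem \cite{Spe} in the following form. Given $M$ real linear forms in at most $M$ variables with coefficients in $[-1,1]$, every real vector can be rounded to an integer vector so that each form changes by at most $C\sqrt M$. Apply this to the real and imaginary parts of the values on the grid. For $\eta=c/\sqrt N$, it gives a polynomial $\tilde h=\eta\sum_\alpha a_\alpha z^\alpha$ with $a_\alpha\in\mathbb Z[i]$ and $\|h-\tilde h\|_D\leq1/2$. By Parseval's identity,
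\[
\sum_\alpha|a_\alpha|\leq\sum_\alpha|a_\alpha|^2\leq CN.
\]

To count operations, we may assume that $n$ is large and treat real and imaginary parts separately. Let $\ell=\lfloor\frac14\log_2n\rfloor$. Arrange the integer coefficients in $n^{d-1}$ rows in which only $\alpha_1$ varies. Split each row greedily into blocks, each of which either is a single entry or satisfies $\sum(1+|a_\alpha|)\leq\ell$. Over any two consecutive blocks this sum exceeds $\ell$, so there are at most $CN/\ell+n^{d-1}$ blocks.

A block of the second kind is described by a word of length at most $\ell$ in the symbols $+$, $-$ and a separator. So there are at most $3^{\ell+1}\leq3\sqrt n$ different ones. We compute their polynomials in $z_1$ once, together with the powers $z_1,\dots,z_1^\ell$, using $C\ell\sqrt n$ operations. Horner's scheme then needs two operations per block, and $Cn^{d-1}$ more to combine the rows. This proves the claim.

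Applying the claim $r+1$ times to the normalized residual reduces the error from $1/2$ to $2^{-r-1}$. Now let $f\in\A^r$. By Jackson's theorem on the torus, de la Vall\'ee Poussin means give $h_j\in\mathcal Q_{2^j}$ with $\|f-h_j\|_D\leq C2^{-jr}$. Set $g_0=0$, and obtain $g_j$ by adding to $g_{j-1}$ an approximation of $h_j-g_{j-1}$ with relative error $2^{-r-1}$. Then
\[
\|f-g_j\|_D\leq2C2^{-jr}+2^{-r-1}\|f-g_{j-1}\|_D,
\]
so $\|f-g_j\|_D\leq C'2^{-jr}$. The total cost is $\sum_{i\leq j}C2^{id}/i\leq C'2^{jd}/j$, as required.

{\bf Step 3.} Let $D$ be a quasidisc and $f\in\A^r$. In this step, we approximate $f$ by a rational function, in the manner of Mergelyan and \cite{Dyn}. After multiplying by a cut-off function, we may assume that $f$ is supported in a fixed square. The derivatives of $\bar\partial f$ up to order $r-1$ vanish on $\overline D$. Hence
\[
|\bar\partial f(\zeta)|\leq C\dist(\zeta,D)^{r-1},\qquad f(z)=\frac1\pi\int_{\C\setminus\overline D}\frac{\bar\partial f(\zeta)}{z-\zeta}\,\mathrm dA(\zeta).
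\]
Let $\delta$ be a dyadic fraction of the side of this square. We subdivide dyadically, splitting a square $S$ of side $\ell$ whenever $\ell>\delta$ and $\dist(S,\partial D)<2\ell$. Every square of side $\ell=2^j\delta$ in the resulting tree lies within $C\ell$ of $\partial D$. By \eqref{eq covering}, there are at most $C2^{-j}N_\partial(\delta)$ such squares.

By (Q1), we can assign to each square $S$ of the tree a point $\zeta_S$ with $\dist(\zeta_S,D)\geq c\ell$ and $\dist(\zeta_S,S)\leq C\ell$. For leaves outside $\overline D$ with $j\geq1$, we take the centre. In all cases, $|z-\zeta_S|\asymp\ell+\dist(z,S)$ for $z\in D$.

Leaves inside $D$ do not contribute to the integral. On every other leaf, we expand
\[
\frac1{z-\zeta}=\sum_{i<n_S}\frac{(\zeta-\zeta_S)^i}{(z-\zeta_S)^{i+1}}+\Big(\frac{\zeta-\zeta_S}{z-\zeta_S}\Big)^{n_S}\frac1{z-\zeta},\qquad n_S=2+(r+1)j.
\]
We have $\int_S|z-\zeta|^{-1}\,\mathrm dA\leq C\ell^2/(\ell+\dist(z,S))$. For $j\geq1$, we also have $|\zeta-\zeta_S|\leq|z-\zeta_S|/2$. The remainder term therefore contributes at most
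\[
C\,\ell^r\,2^{-(r+1)j}\,\big(1+\dist(z,S)/\ell\big)^{-3}.
\]
The sum over all squares of side $2^j\delta$ is at most $C2^{-j}\delta^r$. Dropping the remainders leaves a rational function $A/B$, where
\[
\|f-A/B\|_D\leq C\delta^r,\qquad B=\prod_S(z-\zeta_S)^{n_S},\qquad\deg A<\deg B\leq CN_\partial(\delta).
\]

{\bf Step 4.} It remains to remove the division at a cost proportional to $N_\partial(\delta)$. Call a polynomial $y$ an \emph{approximate inverse} of $h$ if $|1-hy|\leq1/4$ on $D$. Given $h$ and $y$, the Newton step $y\mapsto y(2-hy)$ squares the residual $1-hy$ at bounded cost. We use this in two ways.
\begin{enumerate}
\item[(i)] Let $y$ be an approximate inverse of $z-\zeta$, and let $|\zeta'-\zeta|\leq\dist(\zeta,D)/5$. Then $|1-(z-\zeta')y|\leq\frac14+\frac15\cdot\frac54=\frac12$. One Newton step gives an approximate inverse of $z-\zeta'$.
\item[(ii)] If $y_1,y_2$ are approximate inverses of $h_1,h_2$, then $|1-h_1h_2y_1y_2|\leq9/16$. Two Newton steps give an approximate inverse of $h_1h_2$.
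\end{enumerate}
For $|\zeta|$ large, the constant $-1/\zeta$ is an approximate inverse of $z-\zeta$. By (i) and (Q2), a bounded number of operations takes us from there to the point $\zeta_S$ of the root. The same holds for passing from any square to one of its children. We thus obtain approximate inverses of all $z-\zeta_S$ with $CN_\partial(\delta)$ operations in total.

Next, multiply the factors of $B$ one at a time and apply (ii) after each. This gives an approximate inverse of $B$ at a cost of the same order. After $O(\log\log(1/\delta))$ further Newton steps, we have $|1-By|\leq\delta^r$. Finally, $A$ is computed by Horner's scheme, and
\[
\|A/B-Ay\|_D\leq\|A/B\|_D\,\delta^r\leq C\delta^r.
\]
Choosing $\delta$ as a small multiple of $\eps^{1/r}$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{theorem 3}: Arbitrary activations}\label{section 3}

\begin{proof}
{\bf First claim.} After a translation, $\varrho\D^d\subset D$ and $\Omega\subset\varrho^{-1}\D^d$ for some $\varrho<1$. Let $J=\lceil(4\,d!\,W)^{1/(d-1)}\rceil$, and let $\Lambda g$ be the full $J$-jet at $0$. We apply Lemma \ref{lemma jets}(b) with $n=W$, so that
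\[
N=\binom{J+d}d\geq\frac{J^d}{d!}\geq4WJ\geq2p.
\]
Every polynomial of degree at most $J$ with coefficients bounded by $R=\varrho^J/N$ lies in $\B$. For $t=R(WJ)^{-C'}$ with $C'$ large, the probability in the lemma is less than $1$. So one of these polynomials $f$ satisfies $|\Lambda f-\Lambda g|_\infty>t$ for all networks $g$. Cauchy's estimates give $\|f-g\|_D\geq\varrho^Jt\geq e^{-CJ}$.

{\bf Second claim.} Let $\sigma$ be Birkhoff's function. Choose $M=\binom{n+d-1}{d-1}$ linear forms $\lambda_i$ whose $n$-th powers span the homogeneous polynomials of degree $n$. By differentiation, their lower powers span the homogeneous polynomials of the lower degrees. Hence every polynomial of degree at most $n$ is a sum $\sum_ih_i(\lambda_i(z))$ with polynomials $h_i$ of one variable. Each $h_i$ is a locally uniform limit of translates of $\sigma$. The sum is therefore a limit of shallow networks of size at most $(d+2)M+1\leq Cn^{d-1}$. By \eqref{eq truncation}, polynomials of degree at most $n$ approximate $\B$ with error $Ce^{-cn}$.

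{\bf Third claim.} For each fixed $\eps$, the networks constructed in Section \ref{section 1} have $O(\sqrt W)$ neurons. So the upper bound of Theorem \ref{theorem 1} remains valid.

For the lower bound, fix $K\subset D$ and a large constant $A$. Set
\[
J=\lceil AW^{1/d}\rceil,\qquad p=W+\lfloor W^\theta\rfloor J,\qquad N=p+\lceil W/\log W\rceil.
\]
Then $N=(1+o(1))W$. Steps 3 and 4 of Section \ref{section 1} provide points, a map $\Lambda$ and a radius $R=\exp(-(\gamma_K+o(1))W^{1/d})$. Let $t=Re^{-(\log W)^3}$. If $c_KA>\gamma_K$, the error in \eqref{eq jets and values} is $o(t)\|g\|_D$. The probability in Lemma \ref{lemma jets}(b) tends to zero, so $E_W(\B)\geq t/2$ for large $W$. Now let $K$ exhaust $D$ and use \eqref{eq capacity}.
\end{proof}

\section{Conclusion and Further Directions}

Networks with entire activation and polynomials have the same closure, but they do not have the same rates. Deep networks adapt to the geometry of the problem. Their optimal rate is set by the relative capacity when the target extends holomorphically, and by the dimension of the boundary in the planar setting of Theorem \ref{theorem 2}. On the other hand, for the standard activations, neither extreme depth nor extreme weights produce the much faster rates which are possible over $\R$.

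Three questions remain open.
\begin{enumerate}
\item For activations of type $k\geq2$, the constants in Theorem \ref{theorem 1} differ by the factor $k^{1/d}$. Theorem \ref{theorem 3} removes this factor only for $d\geq3$ and networks with few neurons.
\item For general quasidiscs, the bounds of Theorem \ref{theorem 2} differ by a logarithm. The lower bound is the correct one for the disc. We do not know whether this persists for fractal boundaries.
\item Our lower bounds hold for all weights, but for non-polynomial $\sigma$ the upper bounds use the large weights of Lemma \ref{lemma circuit}. We have not determined the optimal rates under a fixed bound on the weights.
\end{enumerate}

\appendix

\section{Proof of Lemma \ref{lemma polyhedron}}\label{appendix polyhedron}

We use three classical facts.
\begin{enumerate}
\item By Bremermann's theorem \cite{GS}, a continuous plurisubharmonic function on a pseudoconvex domain is a locally uniform limit of functions $\nu^{-1}\log\max_{i\leq M}|F_i|$, with $\nu\in\mathbb N$ and $F_i$ holomorphic. As $\Omega$ is Runge, we can take the $F_i$ to be polynomials.
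\item If continuous plurisubharmonic functions converge locally uniformly, their Monge--Amp\`ere measures converge weakly \cite{BT}.
\item Let $\Phi:V\to\C^M\setminus\{0\}$ be holomorphic on an open set $V\subset\C^d$, and let $A$ be a $d\times M$ matrix of independent standard complex Gaussians. The zeros of $A\Phi$ are almost surely non-degenerate, and their expected number is $(2\pi)^{-d}\int_V(dd^c\log|\Phi|)^d$, see \cite{EK}.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lemma polyhedron}]
Let $0<\eta<1/5$, and let $V\Subset\Omega$ be an open set with smooth boundary which contains $\{u\leq-\eta\}$. Choose $\nu$ and $F_i$ as in (1), approximating $u$ near $\overline V$. Set $\Phi=(F_1^n,\dots,F_M^n)$ and $v=(n\nu)^{-1}\log|\Phi|$. If the approximation is close enough, then by (2) and \eqref{eq capacity} we have for all large $n$
\[
|v-u|\leq\eta\text{ on }\overline V,\qquad\int_V(dd^cv)^d\leq(1+\eta)\capa(\overline D,\Omega).
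\]
By (3) and Markov's inequality, with probability at least $\eta/(1+\eta)$ the number $m$ of zeros of $A\Phi$ in $V$ satisfies
\begin{equation}\label{eq zeros}
(2\pi)^dm\leq(1+\eta)^2\capa(\overline D,\Omega)\,(n\nu)^d.
\end{equation}

Next we keep $A\Phi$ away from zero on $\partial V$. Since $\max_i|F_i|$ is bounded below near $\overline V$, we have $|\nabla\Phi|\leq Cn|\Phi|$ there. So $\phi=\Phi/|\Phi|$ is $Cn$-Lipschitz on $\partial V$. With probability tending to $1$ we have $\|A\|\leq n$, and then $A\phi$ is $Cn^2$-Lipschitz.

Let $t=n^{-4d}$. The hypersurface $\partial V$ has a net of mesh $t/(Cn^2)$ with at most $C(n^2/t)^{2d-1}$ points. At each of them, $|A\phi|\leq2t$ has probability at most $Ct^{2d}$. The sum of these probabilities is $O(n^{-2})$. For large $n$, there is therefore a matrix $A$ with $\|A\|\leq n$ such that the zeros are non-degenerate, \eqref{eq zeros} holds, and $|A\Phi|\geq t|\Phi|$ on $\partial V$.

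Recall that $u>-\eta$ on $\partial V$ and $u=-1$ on $\overline D$. For large $n$, it follows that
\[
|A\Phi|_\infty>e^{-3\eta n\nu}\text{ on }\partial V,\qquad|A\Phi|_\infty\leq e^{-(1-2\eta)n\nu}\text{ on }\overline D.
\]
Set $G=e^{3\eta n\nu}A\Phi$, $P=V\cap G^{-1}(\D^d)$ and $q=(1-5\eta)n\nu$. Since $|G|_\infty>1$ on $\partial V$, the set $P$ is a union of components of $G^{-1}(\D^d)$, and $G:P\to\D^d$ is proper. Its degree is the number $m$ of preimages of the regular value $0$. For small $\eta$, the lemma follows from \eqref{eq zeros}.
\end{proof}

\section{A few words on polynomials and shallow networks}\label{appendix shallow}

Here we justify the comparisons made in the introduction. We call $g$ \emph{elementary of order $n$} if it solves a homogeneous linear differential equation of order $n$ with constant coefficients. Polynomials with $W$ coefficients are elementary of order $O(W)$. So are networks on $\C$ of size $W$ with one hidden layer and activation $\exp$, $\sin$, $\cos$, $\sinh$ or $\cosh$. The following lemma combines an inequality of Tur\'an type with the two constants theorem.

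\begin{lemma}\label{lemma shallow}
Let $D\subset\C$, and let $I$ be a segment whose two end pieces of length $\lambda|I|$ lie in $D$. Let $\zeta$ lie in a bounded component $V$ of $\C\setminus(\overline D\cup I)$, and let $\omega$ be the harmonic measure of $I\cap\partial V$ at $\zeta$. If $g$ is elementary of order $n$, then
\[
\|1-(z-\zeta)g\|_D\geq e^{-C(\lambda)\,n\,\omega}.
\]
\end{lemma}

\begin{proof}
The function $h=1-(z-\zeta)g$ is elementary of order $m=2n+1$. Its values along any arithmetic progression therefore satisfy a linear recurrence of order $m$. Every point of $I$ belongs to a progression $x_0,\dots,x_M$ in $I$ with $M\leq C(\lambda)n$ whose first and last $m$ points lie in $D$.

Let $S(t)=\sum_jh(x_j)t^j$. The recurrence gives a polynomial $a\neq0$ of degree at most $m$ such that the coefficients of $aS$ involve only the first and last $m$ values of $h$. In the $\ell^1$-norm of the coefficients, $\|aS\|_1\leq2m\|a\|_1\|h\|_D$. Mahler's inequality $\|a\|_1\|S\|_1\leq2^{\deg(aS)}\|aS\|_1$ now yields $\|h\|_I\leq e^{C(\lambda)n}\|h\|_D$. By the two constants theorem, $1=|h(\zeta)|\leq e^{C(\lambda)n\omega}\|h\|_D$.
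\end{proof}

\begin{example}
Take a U-shaped arc with legs of length $\ell$ at distance $6$, joined by a half circle with centre $\zeta$. Let $D$ and $\Omega$ be its neighbourhoods of radius $1$ and $2$, slightly smoothed. By the Dirichlet principle, $\capa(\overline D,\Omega)\leq C\ell$, so $\gamma\geq c/\ell$. Let $I$ cross the opening of the U. Then $\omega\leq Ce^{-c\ell}$. The function $1/(z-\zeta)$ lies in $\B$, and by Lemma \ref{lemma shallow} its distance from the elementary functions of order $n$ is at least $c\ell^{-1}\exp(-Ce^{-c\ell}n)$.
\end{example}

\begin{example}\label{example corner}
Let $D=\{0<|z|<1,\ |\arg z|>\beta\pi/2\}$ with $0<\beta<1$. Let $I$ be a fixed segment across the missing sector, and let $\zeta=\delta>0$ be small. Then $\omega\leq C\delta^{1/\beta}$. After a cut-off near its pole, $c\,\delta^{r+1}/(z-\delta)$ lies in $\A^r$. Take $\delta=n^{-\beta}$. By Lemma \ref{lemma shallow}, the worst-case error of elementary functions of order $n$ on $\A^r$ is at least $cn^{-\beta(r+1)}$. Deep networks with the same activations achieve $CW^{-r}$ for every $\beta$, by Theorem \ref{theorem 2}.
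\end{example}

\end{document}
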